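# A Short Proof of Identification in the Markov-Restricted Model for Non-Monotone Missing Binary Outcomes

Claude

*Autonomous unpublished manuscript*

**Summary.** Lee et al. (2021) studied an $m$th-order Markov sensitivity analysis model for $K$ binary outcomes with non-monotone missingness. They showed that the joint distribution of the outcomes is determined, through a recursion whose cost is linear in $K$, by the distributions of $2m+2$ consecutive observations. Their proof rests on two conditional independence lemmas, the harder of which uses d-separation in three auxiliary graphs. In this paper, we give an elementary proof under the same assumptions. We split the product formula for the full data law once, at time $k$ for the outcomes and at time $k+m$ for the observed data. This replaces both lemmas and leads to a single recursion, with no graphs and no case analysis. The recursion needs only $2m+1$ consecutive observations, and we show that $2m$ are not enough in general.

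## 1. Introduction

Participants in longitudinal trials often miss a visit and later return. For such non-monotone patterns, the missing at random assumption is hard to defend (Robins, 1997; Vansteelandt et al., 2007). An alternative is the permutation model of Robins (1997), in which missingness at a visit may depend on the earlier outcomes, recorded or not, and on whatever is recorded later. Scharfstein et al. (2021) added sensitivity parameters that let it depend on the current outcome as well.

These models are identified by replacing each recorded value with the true outcome, one visit at a time (Robins, 1997; Sadinle and Reiter, 2018; Scharfstein et al., 2021; see Saki and Faghihi, 2026, Section 3, for a recent account). The argument is short, but it operates on a table with $3^K$ cells, where $K$ is the number of visits. Lee et al. (2021) imposed Markov restrictions of order $m$ and proved that tables of size depending only on $m$ then suffice. This locality is the substance of their theorem, and the unrestricted argument does not provide it. General algorithms for missing data graphs (Bhattacharya et al., 2019; Guo and Nabi, 2026) do not give the theorem either, since they do not cover dependence of missingness on the current outcome.

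The only earlier proof that we know is that of Lee et al. It regroups the full data law into fifteen blocks, verifies fourteen identities for them, constructs three reduced directed acyclic graphs, and applies d-separation (Pearl, 1988). This yields one conditional independence. A second comes from the local Markov property, and an induction combines the two.

In this paper, we show that none of the graphical argument is needed. The $j$th factor of the full data law involves the outcomes at visits $j-m,\dots,j$ and the observed data at visits $j,\dots,j+m$. If the two sequences are cut $m$ visits apart, the product therefore splits as it stands. We also reverse the two operations in the induction: we recover the current outcome first and bring in the next observation afterwards. In this order, the split is used once per step, and one fewer visit is involved.

Several ingredients are borrowed. The recovery of a single outcome is the step of Robins (1997) and Scharfstein et al. (2021). The sliding table, and its update from participants whose recent outcomes were recorded, are due to Lee et al. (2021); the scheme resembles the forward algorithm for hidden Markov models (Rabiner, 1989). Reading a conditional independence from a product is classical (Dawid, 1979). Our contributions are the staggered cut, the resulting recursion, and the sharp window length.

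Section 2 fixes notation and Section 3 states the model. Section 4 gives the identification results, Section 5 considers which distributions must be estimated, and Section 6 concludes. The proofs, which rely on no outside result, are in the Appendix.

## 2. Notation

For $k=1,\dots,K$, let $Y_k\in\{0,1\}$ be the outcome at visit $k$, and let $R_k\in\{0,1\}$ indicate that it is recorded. The observation $O_k\in\{0,1,?\}$ equals $Y_k$ if $R_k=1$ and equals $?$ otherwise.

We write $z_{i:j}=(z_i,\dots,z_j)$. Any variable with index outside $\{1,\dots,K\}$ is omitted. An empty vector takes a single value with probability one, so conditioning on it or summing over it has no effect. This convention covers the first and last visits throughout.

The symbols $f(\cdot)$ and $f(\cdot\mid\cdot)$ denote marginal and conditional probability mass functions. We fix an integer $m\ge0$ and call $O_{k-m:k+m}$ the *$k$th window*.

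## 3. Markov-Restricted Sensitivity Analysis Model

The model of Lee et al. (2021) assumes that, for $k=1,\dots,K$,

$$
f(Y_k\mid Y_{1:k-1})=f(Y_k\mid Y_{k-m:k-1}), \tag{1}
$$

$$
f(R_k\mid Y_{1:K},O_{k+1:K})=f(R_k\mid Y_{k-m:k},O_{k+1:k+m}), \tag{2}
$$

$$
\operatorname{logit}P(R_k=0\mid Y_{k-m:k},O_{k+1:k+m})=h_k(Y_{k-m:k-1},O_{k+1:k+m})+\alpha_kY_k. \tag{3}
$$

The real numbers $\alpha_k$ are specified sensitivity parameters, and the functions $h_k$ are unknown. Lee et al. also display an expression for $h_k$ in terms of the full data law. We do not need it, nor their condition $2m+1<K$.

Apply the chain rule in the order $Y_1,\dots,Y_K,O_K,\dots,O_1$. Since $O_j$ is a function of $(Y_j,R_j)$, assumptions (1) and (2) give

$$
f(Y_{1:K},O_{1:K})=\prod_{j=1}^K g_j,\qquad
g_j=f(Y_j\mid Y_{j-m:j-1})\,f(O_j\mid Y_{j-m:j},O_{j+1:j+m}). \tag{4}
$$

Conditional distributions given null events may be chosen arbitrarily here. What matters is that **$g_j$ is a function of $(Y_{j-m:j},O_{j:j+m})$ alone.**

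## 4. Identification

We assume (1)–(3) and the positivity condition of Lee et al.:

$$
\text{every value of }O_{k-m:k+m}\text{ has positive probability},\qquad k=1,\dots,K. \tag{5}
$$

Cut the outcomes after visit $k$ and the observations after visit $k+m$. Define the *history* $H_k$ and its most recent part, the *state* $S_k$, by

$$
H_k=(Y_{1:k},\,O_{1:k+m}),\qquad S_k=(Y_{k-m+1:k},\,O_{k+1:k+m}).
$$

**Lemma 1.** *For $k=1,\dots,K$, the conditional distribution of $(Y_{k+1:K},O_{k+m+1:K})$ given $H_k$ depends only on $S_k$.*

The table carried from one visit to the next is

$$
F_k=f(Y_{k-m:k},\,O_{k+1:k+m+1}),\qquad k=0,\dots,K.
$$

For $k\ge1$, let $a,y,b,c$ denote values of $Y_{k-m:k-1}$, $Y_k$, $O_{k+1:k+m}$ and $O_{k+m+1}$, respectively. Let $s$ be the corresponding value of $S_k$, that is, $(a,y,b)$ without the entry for visit $k-m$. Summing $Y_{k-m-1}$ out of $F_{k-1}$ gives

$$
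T_k(a,o,b)=P(Y_{k-m:k-1}=a,\;O_k=o,\;O_{k+1:k+m}=b),\qquad o\in\{0,1,?\}.
$$

**Lemma 2.** *For $k=1,\dots,K$, all entries of $T_k$ are positive, and*

$$
F_k(a,y,b,c)=T_k(a,y,b)\;w_k(a,y,b)\;P(O_{k+m+1}=c\mid O_{k-m+1:k+m}=s), \tag{6}
$$

*where*

$$
w_k(a,y,b)=1+\frac{e^{\alpha_ky}\,T_k(a,?,b)}{T_k(a,0,b)+e^{\alpha_k}T_k(a,1,b)}. \tag{7}
$$

*Moreover, $P\{R_k=1\mid Y_{k-m:k}=(a,y),\,O_{k+1:k+m}=b\}=1/w_k(a,y,b)$.*

The initial table $F_0=f(O_{1:m+1})$ and the last factor of (6) involve only observed data. Iterating (6) gives the main result.

**Theorem 3.** *For given $\alpha_1,\dots,\alpha_K$, the distributions of the $K$ windows identify $F_1,\dots,F_K$ through (6). They identify the distribution of the outcomes as*

$$
f(Y_{1:K})=\prod_{k=1}^K\frac{f(Y_{k-m:k})}{\sum_{Y_k}f(Y_{k-m:k})},\qquad
f(Y_{k-m:k})=\sum_{O_{k+1:k+m+1}}F_k, \tag{8}
$$

*and they identify the full data law (4). All factors in (4) and (8) can be computed from them in $O(K6^m)$ arithmetic operations.*

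In the notation of Lee et al., $F_k$ is $f(\overline Y^{\,m+1}_{k+1},\underline O^{\,m+1}_k)$. Thus Theorem 3 contains their main result, Theorem 4, together with the identification of every table appearing in it.

## 5. Inference

To apply Theorem 3, one must estimate the distributions of at most $2m+1$ consecutive observations. The recursion of Lee et al. takes $2m+2$ as its input. For $m=1$, the order used in their data analysis, the input tables shrink from 81 cells to 27. No further reduction in length is possible in general, even when all sensitivity parameters are zero.

**Proposition 4.** *Let $m\ge1$, $K\ge2m+1$ and $\alpha_1=\dots=\alpha_K=0$. There are two laws satisfying (1)–(3) and (5) that agree on the distribution of every $2m$ consecutive observations but differ in $f(Y_{1:K})$.*

The two recursions return the same tables whenever the observed data law comes from the model. They need not agree at an estimated law that violates the model restrictions. We have not compared the sampling properties of the resulting estimators.

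## 6. Discussion

The model looks backward in the outcomes and forward in the observations, so it seems at first to have no single direction of time. Pairing $Y_k$ with $O_{k+m}$ supplies one. By Lemma 1, the states $S_k$ form a Markov chain. Conditional on the state, selecting participants by their history does not change the distribution of the next observation. We may therefore select those whose state was fully recorded. This is all that must be added to the classical one-visit recovery step.

Lemma 1 uses neither assumption (3) nor the fact that the outcomes are binary. It is therefore available for other finite outcome scales and other sensitivity models that retain (1) and (2).

## Appendix

### A.1 Proof of Identification

This subsection is the complete proof of Theorem 3. The later subsections are not used in it.

**Proof of Lemma 1.** Fix a value of $H_k$ with positive probability. The factors $g_1,\dots,g_k$ in (4) are functions of $H_k$, so the conditional distribution of the remaining variables is $g_{k+1}\cdots g_K$, normalized to sum to one. This product involves only the $Y_i$ with $i\ge k-m+1$ and the $O_i$ with $i\ge k+1$. Of these variables, the ones in $H_k$ are exactly those in $S_k$. ∎

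**Proof of Lemma 2.** A recorded value equals the true outcome, so (5) gives

$$
T_k(a,o,b)\ge P\{O_{k-m:k+m}=(a,o,b)\}>0.
$$

Let $A$ be the event $\{Y_{k-m:k}=(a,y),\;O_{k+1:k+m}=b\}$. Then $P(A,R_k=1)=T_k(a,y,b)$, and so, by (3),

$$
P(A,R_k=0)=e^{h_k(a,b)+\alpha_ky}\,T_k(a,y,b).
$$

Summing over $y$ gives

$$
T_k(a,?,b)=e^{h_k(a,b)}\{T_k(a,0,b)+e^{\alpha_k}T_k(a,1,b)\}.
$$

Comparing with (7), we obtain

$$
w_k(a,y,b)=1+e^{h_k(a,b)+\alpha_ky}=\frac1{P(R_k=1\mid A)},
\qquad
P(A)=T_k(a,y,b)\,w_k(a,y,b).
$$

Now let $B$ be the event $\{O_{k-m+1:k+m}=s\}$. Both $A$ and $B$ have positive probability and are determined by $H_k$. Both imply $S_k=s$; for $B$, this is because the entries of $s$ at visits up to $k$ are 0 or 1, and hence are recorded outcomes. By Lemma 1, $P(O_{k+m+1}=c\mid H_k)$ is constant on $A\cup B$. Therefore

$$
P(O_{k+m+1}=c\mid A)=P(O_{k+m+1}=c\mid B).
$$

Multiplying by $P(A)$ gives (6). ∎

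**Proof of Theorem 3.** The table $F_0$ is the distribution of the first window. If $F_{k-1}$ is identified, so are its margin $T_k$ and the weight $w_k$. The last factor of (6) is read from window $k+1$, and equals one if $O_{k+m+1}$ is empty. By induction, every $F_k$ and $w_k$ is identified.

Formula (8) is the chain rule with (1). Its denominators are positive because $T_k$ is positive. Thus the first factor of each $g_k$ is identified. By Lemma 2, the second factor equals $1/w_k$ at $O_k=Y_k$, equals $1-1/w_k$ at $O_k={?}$, and is zero otherwise. This identifies (4).

Finally, each table computed has at most $6^{m+1}$ entries, and the last factor of (6) is one window probability divided by a sum of three. Each step therefore takes $O(6^m)$ operations. ∎

### A.2 Example: $K=7$, $m=2$

The recursion starts from $T_1=F_0=f(O_{1:3})$ and runs as follows.

| $k$ | Variables in $T_k$ | Observed factor in (6) | Variables in $F_k$ |
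|---|---|---|---|
| 1 | $O_{1:3}$ | $f(O_4\mid O_{1:3})$ | $Y_1,\ O_{2:4}$ |
| 2 | $Y_1,\ O_{2:4}$ | $f(O_5\mid O_{1:4})$ | $Y_{1:2},\ O_{3:5}$ |
| 3 | $Y_{1:2},\ O_{3:5}$ | $f(O_6\mid O_{2:5})$ | $Y_{1:3},\ O_{4:6}$ |
| 4 | $Y_{2:3},\ O_{4:6}$ | $f(O_7\mid O_{3:6})$ | $Y_{2:4},\ O_{5:7}$ |
| 5 | $Y_{3:4},\ O_{5:7}$ | $1$ | $Y_{3:5},\ O_{6:7}$ |
| 6 | $Y_{4:5},\ O_{6:7}$ | $1$ | $Y_{4:6},\ O_7$ |
| 7 | $Y_{5:6},\ O_7$ | $1$ | $Y_{5:7}$ |

### A.3 The Independence Lemmas of Lee et al.

Neither lemma was needed above, but both follow from Lemma 1. Let $k\le K-m-1$.

For $k>1$, Lemma 1 at $k-1$ shows that $(O_{k+m},O_{k+m+1})$ is independent of $H_{k-1}$ given $S_{k-1}$. The vector $R_{k-m:k-1}$ is a function of $H_{k-1}$. Conditioning also on $O_{k+m}$ gives their first lemma:

$$
R_{k-m:k-1}\perp\!\!\!\perp O_{k+m+1}\mid (Y_{k-m:k-1},O_{k:k+m}).
$$

Lemma 1 at $k$ shows that $O_{k+m+1}$ is independent of $(R_k,Y_{k-m})$ given $S_k$. Conditioning also on $Y_{k-m}$ gives their second:

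$$
R_k\perp\!\!\!\perp O_{k+m+1}\mid (Y_{k-m:k},O_{k+1:k+m}).
$$

### A.4 Proof of Proposition 4

Code three of the outcomes as signs:

$$
U=2Y_1-1,\qquad V=2Y_{m+1}-1,\qquad X=2Y_{2m+1}-1.
$$

Put $D=R_{2m+1}X$, which is a relabeling of $O_{2m+1}$. For $|\rho|,|\theta|<1$, draw $(U,V,X)$ from

$$
P(U=u,V=v,X=x)=\tfrac18(1+\rho uv)(1+vx/2).
$$

Draw all other outcomes, and all $R_k$ with $k\ne m+1$, by independent fair coin tosses. Given all these variables, set $R_{m+1}=1$ with probability $(1+\theta UD)/2$.

Given the earlier outcomes, each outcome depends at most on the one $m$ visits before it. The response probability at visit $m+1$ depends only on $(Y_1,O_{2m+1})$, and the others are constant. Every value of $(Y_{1:K},R_{1:K})$ has positive probability. Hence (1)–(3) and (5) hold with all $\alpha_k=0$.

Since $E[D\mid U,V]=V/4$ and $E[U\mid V,D]=\rho V$,

$$
P(U=u,V=v,R_{m+1}=1)=\tfrac18(1+\rho uv)(1+\theta uv/4),
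$$

$$
P(V=v,D=d,R_{m+1}=1)=\tfrac12P(V=v,D=d)\,(1+\rho\theta vd).
$$

The distributions of $U$ and of $(V,D)$ do not depend on $(\rho,\theta)$. Each display therefore takes the same values at $(\rho,\theta)=(1/8,0)$ as at $(\rho,\theta)=(0,1/2)$. Subtracting from the margins of $U$ and $D$ shows that the cells with $O_{m+1}={?}$ agree as well. As $R_1$ is an independent coin toss, the two laws have the same $f(O_1,O_{m+1})$ and the same $f(O_{m+1},O_{2m+1})$.

The remaining observations are independent of these three and have the same joint distribution under both laws. Any $2m$ consecutive visits omit visit $1$ or visit $2m+1$, so the observed data distributions agree on them. However, $E[UV]=\rho$ equals $1/8$ under one law and $0$ under the other. ∎
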